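# Sharp Finite-Time Regret for Kernelised Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits with $N$ actions per round, an arbitrary fixed sequence of contexts, and a mean reward of bounded norm in a reproducing kernel Hilbert space (RKHS). We give a polynomial-time algorithm that improves the regret bound of SupKernelUCB (Valko et al., 2013). The information gain is multiplied by at most a factor of order $\ln N$, and by no logarithm of the horizon. When $N$ is below the information gain, the RKHS norm and the confidence level enter only additively. A lower bound matches the new guarantee up to a universal constant for ellipsoidal feature sets with arbitrary spectral decay. We also determine the minimax regret up to constants for the linear kernel, closing a gap left by Li, Wang and Zhou (2019), and for Matérn kernels, where the improvement is polynomial.

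## 1 Introduction

A recommender typically chooses from a short list of candidates that changes with every visitor. No candidate need appear twice, so the system must generalise across contexts, and a kernel is a natural tool for this.

Valko et al. (2013) proposed SupKernelUCB for this problem. For fixed regulariser $\gamma$ and norm bound $B$, their bound on the regret $R(T)$ at confidence $1-\delta$ has order $\sqrt{\tilde dT\ln^3T\,\ln(NT/\delta)}$, where $\tilde d$ is an effective dimension. The guarantee is now usually written with the information gain $\Gamma$, which has order at most $\tilde d\ln T$. Besides its logarithms, it has a structural weakness: $\Gamma$ multiplies $\gamma B^2$, so heavier regularisation cannot help. SquareCB (Foster & Rakhlin, 2020) adds these two quantities instead, but multiplies both by $N$.

| Algorithm | Order of the bound on $R(T)^2/T$ |
|---|---|
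| SupKernelUCB | $\Gamma\,(\gamma B^2+\ln(NT/\delta))\,\mathrm{polylog}\,T$ |
| SquareCB with kernel ridge regression | $N(\Gamma+\gamma B^2+\ln(1/\delta))$ |
| VCL-SupLinUCB (linear kernel, in expectation) | $d\ln T\ln N\,\mathrm{poly}(\ln\ln NT)$ |
| **This paper** (simplified) | $\Gamma\ln N+\min\{N,\Gamma\}(\gamma B^2+\ln(1/\delta))$ |

Table 1: Regret bounds for $\Gamma\ge1$ and $\delta\le1/2$.

Our main result, Theorem 1, is stronger than the last row. It replaces $\Gamma\ln N$ by the sum of the information gains at the regularisers $\gamma,2\gamma,4\gamma,\dots$ up to $N\gamma$. Theorem 2 shows that this refined bound is minimax optimal up to a universal constant on ellipsoids.

Section 2 gives the model and earlier work, Section 3 the algorithm, and Section 4 the upper and lower bounds and their consequences.

## 2 Background

### 2.1 Basic Model

The horizon $T$ is known and there are $N\ge2$ actions. The contexts $x_{a,t}$ are arbitrary and fixed before play. In round $t$ the learner sees the $N$ current contexts, picks $a_t$ and observes its reward. Rewards lie in $[-1,1]$, are independent across rounds, and have means

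$$\mu_t(a)=\phi(x_{a,t})^\top\theta^*,\qquad\|\theta^*\|\le B,$$

where $\phi$ is the feature map of the kernel and $B$ is known. We set

$$\mathrm{gap}_t(a)=\max_b\mu_t(b)-\mu_t(a),\qquad R(T)=\sum_{t\le T}\mathrm{gap}_t(a_t).$$

By the Azuma–Hoeffding inequality, using realised rewards instead adds $O(\sqrt{T\ln(2/\delta)})$, which our bound absorbs. Unless stated otherwise, $\lesssim$ and $\asymp$ hide universal constants.

### 2.2 Kernel Ridge Regression

Take features $\phi_1,\dots,\phi_n$ with kernel matrix $K$, and let $C_j=\lambda I+\sum_{i<j}\phi_i\phi_i^\top$. For labels $y$, the online prediction and the width at $\phi_j$ are

$$(Ly)_j=\phi_j^\top C_j^{-1}\sum_{i<j}\phi_iy_i,\qquad\sigma_j=(\phi_j^\top C_j^{-1}\phi_j)^{1/2}.$$

Both can be computed from kernel values. We use three known facts.

- **(F1)** Row $j$ of $L$ has norm at most $\sigma_j$. If $\mu_i=\phi_i^\top\theta^*$, then $|(L\mu)_j-\mu_j|\le\sqrt\lambda B\sigma_j$ (Valko et al., 2013, proof of Lemma 1).
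- **(F2)** $\sum_j\ln(1+\sigma_j^2)=\ln\det(I+K/\lambda)$.
- **(F3)** For every $y$ (Zhdanov & Kalnishkan, 2013),
$$\sum_j\frac{(y_j-(Ly)_j)^2}{1+\sigma_j^2}=\min_\theta\Big\{\lambda\|\theta\|^2+\sum_j(y_j-\phi_j^\top\theta)^2\Big\}.$$

Let $K_t$ be the kernel matrix of the first $t$ played contexts. Define the information gain and its multiscale sum by

$$\Gamma_t(\lambda)=\ln\det(I+K_t/\lambda),\qquad G_t(\gamma)=\sum_{j=0}^{\lfloor\log_2N\rfloor}\Gamma_t(2^j\gamma).$$

The information gain grows when points are added and decreases in $\lambda$. It satisfies $\Gamma_t(\lambda/c)\le c\,\Gamma_t(\lambda)$ for $c\ge1$.

### 2.3 Related Work

SupKernelUCB builds on the layers of Auer (2002) and Chu et al. (2011), as do we. For the linear kernel, Li et al. (2019) proved a lower bound of order $\sqrt{dT\ln T\ln N}$ at long horizons, and matched it up to iterated logarithms with VCL-SupLinUCB. We borrow two of their ideas: varying the confidence level with the accuracy, and reusing a direction at many scales in a lower bound. Our exploration rates follow the inverse-gap principle of Abe and Long (1999) and Foster and Rakhlin (2020).

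For a fixed action set, Ma and Scarlett (2026) show that $\sqrt{T\Gamma}$, with the maximal information gain, is optimal up to logarithms for general kernels. Zhang, Hadiji and Combes (2025) treat a fixed ellipsoidal action set. Neither concerns changing lists of $N$ actions.

Jin (2026) shows that contexts chosen adaptively force linear-model regret $\Omega(N^{1/4}\sqrt{dT})$ for $N\le d$ and $T\ge d^2$. Our assumption of fixed contexts therefore cannot be dropped. His lower bound, like ours, uses Gaussian priors and products of hidden-action problems.

## 3 Multiscale Kernel Elimination

A large regulariser gives low variance, but may bias the estimates of a few actions. Our algorithm detects these actions by comparing several regularisers, in the spirit of Lepski (1990). It then samples them more often, as in distilled sensing (Haupt, Castro & Nowak, 2011).

The building block is a *regressor* with a private data set. A *query* plays the requested action, stores the observation in that data set only, and ends the round immediately.

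**Algorithm 1: Regressor.** The parameters are a regulariser $\lambda$, a rate $p\in(0,1]$, a tolerance $\Delta\le2$ and a confidence $\kappa\ge3$. Let $\tau^2=\Delta^2/(288\kappa)$. On a request $(t,a)$:

1. If the width at $x_{a,t}$ exceeds $\tau$, make a *forced query*.
2. Otherwise the request is *regular*. Toss a coin, and with probability $p$ make a *random query*.
3. If no query was made, answer with the ridge prediction clipped to $[-1,1]$.

Play is divided into epochs, each with a *budget* $D$. Let $\beta=\gamma B^2+\ln(12/\delta)$ and

$$\epsilon=\sqrt{D/T},\qquad u=\beta+\Big|\ln\frac{N\beta}{D}\Big|,\qquad w=w(D)=\begin{cases}1&\text{if }D\ge N\beta,\\ \lceil3u\rceil&\text{otherwise.}\end{cases}$$

Put $k_i=2^iw$, and let $m\ge0$ be the least integer with $k_m\ge\frac1{16}\log_2N$. Thus

$$m\ge1\ \Longrightarrow\ 2^{4k_m}\le\sqrt N.\tag{1}$$

The layers are $s=0,\dots,S$, where $S=\lceil\log_2(1/\epsilon)\rceil$. Set $\Delta_s=2^s\epsilon$ and $p_s=2^{-s}/N$. Layer $s$ owns the regressors below. All have tolerance $\Delta_s$, and those with index $i$ have $\kappa=20k_i+2s$.

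| Regressor | Regulariser | Rate |
|---|---|---|
| $\ell_0$ | $2^{-s/2}\gamma$ | $p_s$ |
| $\ell_i$, $1\le i\le m$ | $2^{k_i-s/2}\gamma$ | $4^{k_i}p_s$ |
| $g_i$, $1\le i\le m$ | $2^{k_i-s/2}\gamma$ | $2^{-i}p_s$ |

**Algorithm 2: One round with budget $D\le T$.** Start with $A=\{1,\dots,N\}$. For $s=S,S-1,\dots,0$:

1. Ask $g_m,\dots,g_1$, in this order, about every $a\in A$.
2. Set $F_0=A$. For $i=0,\dots,m$, ask $\ell_i$ about every $a\in F_i$, and if $i<m$ set
$$F_{i+1}=\{a\in A:|g_{i+1}(a)-g_m(a)|>2\Delta_s\}\cup\{a\in F_i:|\ell_i(a)-g_m(a)|>2\Delta_s\}.$$
3. Let $\hat\mu=\ell_m$ on $F_m$, and $\hat\mu=g_m$ on $A\setminus F_m$.
4. Keep in $A$ the actions with $\hat\mu(a)\ge\max_A\hat\mu-6\Delta_s$.

If no query has ended the round, play any action of $A$.

Call $D$ *admissible at time $t$* if

$$w(D)\,(1+\Gamma_t(\gamma))+G_t(\gamma)\le D.\tag{2}$$

In round $t$, *Multiscale Kernel Elimination* (MKE) uses the smallest $D\in\{1,2,4,\dots\}$ admissible at time $t-1$. Whenever $D$ increases, a new epoch starts with empty regressors. If $D>T$, it plays arbitrarily. Each round takes time polynomial in $N$ and $T$.

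## 4 Analysis

**Theorem 1.** *Let $\gamma>0$ and $\delta\in(0,1)$. Put $M=\min\{N,1+\Gamma_T(\gamma)\}$ and*

$$\mathcal C(\gamma,\delta)=\sum_{j=0}^{\lfloor\log_2N\rfloor}\Gamma_T(2^j\gamma)+M\Big(\gamma B^2+\ln\frac{eN}{M\delta}\Big).$$

*With probability at least $1-\delta$, MKE satisfies*

$$R(T)\lesssim\sqrt{T\,\mathcal C(\gamma,\delta)}.$$

*If $\bar{\mathcal C}$ is a deterministic upper bound on $\mathcal C(\gamma,\delta)$, then also $\mathbb E R(T)\lesssim\sqrt{T\bar{\mathcal C}}$.*

**Remark 1.** If $\|\phi\|\le1$, the effective dimension of Valko et al. satisfies $\Gamma_T(\gamma)\le\tilde d\ln(1+T/(\tilde d\gamma))+\tilde d\ln T$. For fixed $\gamma$ and $B$, Theorem 1 therefore gives regret $O(\sqrt{\tilde dT\ln T\ln(N/\delta)})$. The bound depends only on the played contexts, and the algorithm needs no prior bound on their information gain.

**Remark 2.** As printed, SupKernelUCB is not given a norm bound. However, its elimination step (Lemma 7 of that paper) needs the widths to dominate an error bound containing $\|\theta^*\|$. Table 1 refers to the version whose exploration parameter includes $\sqrt\gamma B$.

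Lemmas 1–5 concern one epoch with $w\le D\le T$, conditionally on the history at its start. For the analysis, we imagine the epoch continuing until time $T$. In both cases of the definition of $w$ we have $u\le D$, and moreover

$$D\ge N\beta\ \Longrightarrow\ u\le D/N.\tag{3}$$

The first step is independence. Give each regressor its own independent table of coins and rewards, indexed by $(t,a)$. At most one reward is read per round, so this does not change the law of the play. Order the regressors as Algorithm 2 consults them.

**Lemma 1.** *Given the tables of all earlier regressors and its own coins, the contexts stored by a regressor are deterministic. Its stored rewards are independent, with means $\mu_t(a)$.*

**Proof.** No regressor receives information from a later one. Hence the list of requests offered to a regressor in each round is a function of the earlier tables. Its queries depend only on these lists, its coins and its widths, and widths do not involve rewards. ∎

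Call $Z_\rho$ a *fluctuation* of regressor $\rho$ if it is a bounded function of the tables up to $\rho$ and $\mathbb E[e^{Z_\rho}\mid\text{earlier tables}]\le1$. Take one fluctuation per regressor and deterministic weights $\alpha_\rho\in[0,1]$. By Jensen's inequality and the tower rule, $Z=\sum_\rho\alpha_\rho Z_\rho$ has $\mathbb Ee^Z\le1$. Therefore

$$\mathbb EZ\le0,\qquad\mathbb P(Z>u)\le e^{-u}.\tag{4}$$

The second step bounds the total error of one regressor, without a union bound over rounds or actions. Let $\psi(e)=e^2\mathbf 1\{|e|>\Delta\}$, and call an answer *wrong* if its error exceeds $\Delta$ in absolute value. For a set $U$ of pairs $(t,a)$, let $X(U)$ be the sum of $\psi(\text{error})$ over the answered requests in $U$.

**Lemma 2.** *Let $U$ be determined by the earlier tables, and put $\bar b=\lambda B^2\mathbf 1\{\lambda B^2>\kappa\}$. There is a fluctuation $Z$ such that, with $C_0=6912$,*

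$$pX(U)\le32\bar b+2^{-\kappa}p\Delta^2|U|+C_0Z.$$

**Proof.** Condition on the earlier tables and let $\alpha=1/1728$. Enlarge $X(U)$ to the sum $X$ over all regular requests in $U$, using the clipped prediction whether or not it is returned. Let $\mathcal I$ index the stored points that come from random queries in $U$, and let $X'$ be their part of $X$.

Each term $\psi\le4$ is determined before its coin is tossed, and $1-p+pe^{-\alpha\psi}\le e^{-\alpha p\psi/2}$. Hence

$$\mathbb E\exp(\alpha pX/2-\alpha X')\le1.\tag{5}$$

Now condition also on the coins. By Lemma 1, the unclipped error at stored point $j$ is $b_j+(L\zeta)_j$. Here $L$ and $b=L\mu-\mu$ are fixed, and $\zeta$ has independent centred entries in $[-2,2]$.

On $\mathcal I$ we have $\sigma_j\le\tau\le1$. Taking $\theta=\theta^*$ in (F3) gives $\sum_{\mathcal I}b_j^2\le2\lambda B^2$. If $\lambda B^2\le\kappa$, then (F1) gives $|b_j|\le\Delta/4$ on $\mathcal I$. Since

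$$\psi(b+z)\le8(|b|-\Delta/4)_+^2+8(|z|-\Delta/4)_+^2$$

and clipping only reduces errors, we obtain

$$X'\le16\bar b+8Q(\zeta),\qquad Q(y)=\sum_{j\in\mathcal I}(|(Ly)_j|-\Delta/4)_+^2.$$

A centred variable in $[-2,2]$ is dominated in convex order by a uniform $\pm2$ variable. The latter is dominated by $3\,\mathcal N(0,1)$, as one sees by conditioning a Gaussian on its sign. Since $Q$ is convex, $\mathbb Ee^{vQ(\zeta)}\le\mathbb Ee^{vF(g)}$ for $v>0$, where $F(g)=Q(3g)$ and $g$ is standard Gaussian.

Taking $\theta=0$ in (F3) shows that the rows $\mathcal I$ of $L$ form a matrix of operator norm at most $1+\sqrt2<\sqrt6$. Thus $F\le54\|g\|^2$ and $\|\nabla F\|^2\le216F$. Put $\Psi(v)=\ln\mathbb Ee^{vF}$ for $0<v<1/108$. The Gaussian logarithmic Sobolev inequality, $\mathrm{Ent}(e^h)\le\frac12\mathbb E[\|\nabla h\|^2e^h]$, yields

$$v\Psi'-\Psi\le108v^2\Psi'.$$

As in Herbst's argument, $(1/v-108)\Psi(v)$ is then nonincreasing, with limit $\mathbb EF$ at $0$. At $v=8\alpha$ this gives $\Psi(8\alpha)\le16\alpha\,\mathbb EF$.

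For a standard normal $g_1$ we have $\mathbb E(|sg_1|-c)_+^2\le s^2e^{-c^2/2s^2}$. With (F1), this gives $\mathbb EF\le|\mathcal I|\Delta^2e^{-\kappa}/32$. Also, $|\mathcal I|$ is at most a binomial variable with parameters $(|U|,p)$, so $\mathbb Ee^{y|\mathcal I|}\le e^{2yp|U|}$ for $0\le y\le1$. Averaging over the coins,

$$\mathbb Ee^{\alpha X'}\le\exp\big(16\alpha\bar b+\alpha e^{-\kappa}p\Delta^2|U|\big).$$

By (5) and the Cauchy–Schwarz inequality, $Z=\frac\alpha4(pX-32\bar b-2e^{-\kappa}p\Delta^2|U|)$ is a fluctuation. Finally, $2e^{-\kappa}\le2^{-\kappa}$. ∎

The third step relates regret to estimation error. If layer $s$ is completed in round $t$, let $E$ be the largest value of $|\hat\mu-\mu_t|$ on its input set, and put $\xi_t^s=E\,\mathbf 1\{E>3\Delta_s\}$. Otherwise put $\xi_t^s=0$. Let $\Xi_t=\sum_s\xi_t^s$. The *charge* for querying $a$ in layer $s$ is

$$c_t^s(a)=\mathrm{gap}_t(a)\,\mathbf 1\{\mathrm{gap}_t(a)\le48\Delta_s\}.$$

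**Lemma 3.** *A round that ends with a query has regret at most its charge plus $4\Xi_t$. Any other round has regret at most $12\epsilon+2\Xi_t$.*

**Proof.** If $E\le3\Delta_s$, the best input action of the layer survives. Otherwise the maximiser of $\hat\mu$ survives, and the best available mean drops by at most $2\xi_t^s$. Every survivor is within $6\Delta_s+2E\le12\Delta_s+2\xi_t^s$ of the best input action. Hence the survivors of layer $s$ have gap at most $12\Delta_s+2\Xi_t$, which proves the second claim.

The inputs of layer $s$ therefore have gap at most $24\Delta_s+2\Xi_t$. This is also true for $s=S$, since $\Delta_S\ge1$. If such a gap exceeds $48\Delta_s$, it is at most $4\Xi_t$. ∎

The fourth step shows that a layer errs only when a whole chain of independent regressors errs on the same action.

**Lemma 4.** *The bound $\sum_t\Xi_t\lesssim D/\epsilon$ holds in expectation, and with probability at least $1-e^{-u}$.*

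**Proof.** Fix a layer $s$. Write $\eta_i=4^{-s}2^{-20k_i}$, and let $\bar b_i$ be the value of $\bar b$ for index $i$. Let $U_m$ be the set of all $NT$ pairs. For $i<m$, let $U_i$ be the set of pairs answered wrongly by all of $g_m,\dots,g_{i+1}$. Then $U_i$ is determined by regressors that precede both $g_i$ and $\ell_i$.

Suppose that $|\hat\mu(a)-\mu_t(a)|>3\Delta_s$, and let $i$ be the last index with $a\in F_i$. If $i<m$, then $\ell_i(a)$ and all $g_j(a)$ with $j>i$ are within $2\Delta_s$ of $\hat\mu(a)$. If $i=m$, then $\ell_i(a)=\hat\mu(a)$. In either case $(t,a)\in U_i$, and $\ell_i$ is wrong by at least a third of the error of $\hat\mu$. Since $p_s\Delta_s=\epsilon/N$,

$$\frac\epsilon N\sum_t\xi_t^s\le3p_s\sum_{i=0}^mX_{\ell_i}(U_i).\tag{6}$$

Put $W_i=\eta_ip_s\Delta_s^2|U_i|$. Lemma 2 gives

$$p_sX_{\ell_i}(U_i)\le W_i+a_i(32\bar b_i+C_0Z_{\ell_i}),$$

where $a_0=1$ and $a_i=4^{-k_i}$ for $i\ge1$. Since $\Delta_s^2|U_{i-1}|\le X_{g_i}(U_i)$ and $\eta_{i-1}\le1/2$, it also gives

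$$W_{i-1}\le\tfrac12W_i+\eta_{i-1}2^i(32\bar b_i+C_0Z_{g_i}).$$

Summing this recursion,

$$\sum_{i=0}^mW_i\le2W_m+2\sum_{i=1}^m\eta_{i-1}2^i(32\bar b_i+C_0Z_{g_i}).$$

The parameters satisfy the following bounds:

- $W_m=2^{-s-20k_m}D\le2^{-s-w}D/N$.
- $\bar b_0\le2^{-s/2}\gamma B^2\mathbf 1\{\gamma B^2>w\}$.
- For $i\ge1$, $\eta_{i-1}2^i\le4^{-k_i}$ and $4^{-k_i}\bar b_i\le2^{-k_i-s/2}\gamma B^2$.

Sum (6) over $s$. For a universal $C$ and some $Z$ satisfying (4),

$$\frac\epsilon N\sum_t\Xi_t\le C(b^*+Z),\qquad b^*=\gamma B^2\mathbf 1\{\gamma B^2>w\}+2^{-w}\Big(\gamma B^2+\frac DN\Big).$$

If $D\ge N\beta$, then $b^*\le2D/N$, and (3) and (4) finish the proof.

Otherwise $w\ge3u\ge\gamma B^2$, so $b^*\le2\beta e^{-2u}\le2e^{-u}D/N$. The nonnegative left side then has mean at most $2Ce^{-u}D/N$, and Markov's inequality applies. ∎

The fifth step bounds the cost of exploration.

**Lemma 5.** *The forced queries made up to any time $t$ satisfying (2) have total charge $\lesssim D/\epsilon$. The random queries have total charge $\lesssim D/\epsilon$ in expectation, and with probability at least $1-2e^{-u}$.*

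**Proof.** By (F2), a regressor makes at most $2\Gamma_t(\lambda)/\tau^2$ forced queries, each charged at most $48\Delta_s$. Up to a constant, their total charge is at most

$$\frac1\epsilon\sum_s(1+s)2^{-s/2}\Big(w\Gamma_t(\gamma)+\sum_{i=1}^mk_i\Gamma_t(2^{k_i}\gamma)\Big).$$

Monotonicity gives $k_i\Gamma_t(2^{k_i}\gamma)\le2\sum_{k_{i-1}<j\le k_i}\Gamma_t(2^j\gamma)$. The first claim follows from (1) and (2).

Let $V$ be the sum of rate times charge over all regular requests. The total charge of the random queries has mean $\mathbb EV$. Since $1-p+pe^{c/2}\le e^{pc}$ for $c\in[0,2]$, an exponential supermartingale shows that this charge is at most $2V+2u$ with probability at least $1-e^{-u}$. As $u\le D\le D/\epsilon$, it remains to bound $V$.

In layer $s$, the regressors $\ell_0,g_1,\dots,g_m$ have total rate at most $2p_s$. For each $(t,a)$, a geometric sum gives $\sum_s2^{-s}c_t^s(a)\le96\epsilon$. These regressors thus contribute at most $192\epsilon T=192D/\epsilon$. This settles the case $m=0$.

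For $i\ge1$, every request to $\ell_i$ follows a wrong answer on the same pair by $g_m$, $g_i$ or $\ell_{i-1}$. Each of these has rate $p\ge2^{-m}p_s$, regulariser at most $2^{k_m}\gamma$, and $2^{-\kappa}\le\eta_{i-1}$. Apply Lemma 2 with $U$ the set of all pairs. The number $n_\rho$ of wrong answers of such a regressor $\rho$ satisfies

$$p_s\Delta_sn_\rho\le\eta_{i-1}\epsilon T+\frac{p_s}{p\Delta_s}\big(32\cdot2^{k_m}\gamma B^2+C_0Z'_\rho\big).$$

Multiply by $48\cdot4^{k_i}$ and sum over the three regressors, over $i$ and over $s$. By (1), the remaining part of $V$ is at most

$$C\epsilon T+C\sqrt N\,(\gamma B^2+Z')/\epsilon,$$

where $Z'$ satisfies (4).

Since $\gamma B^2\le u$, it suffices to show that $\sqrt Nu\le D$. If $D\ge N\beta$, this follows from (3). Otherwise $m\ge1$ gives $u\le e^u\le2^w\le N^{1/16}$, while $D\ge Ne^{-u}\ge N^{15/16}$. ∎

**Proof of Theorem 1.** Condition (2) holds after every round of an epoch except possibly the last, which costs at most $2$. By Lemmas 3–5, the epoch with budget $D$ has regret $\lesssim\sqrt{TD}$, in expectation and with probability at least $1-3e^{-u}$. For $D>T$ this bound is trivial. The failure probabilities, summed over powers of two, are at most $12e^{-\beta}\le\delta$.

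The regret bounds form a geometric series, so it suffices to find $D\lesssim\mathcal C(\gamma,\delta)$ admissible at time $T$. If $M=N$, every $D\ge N\beta+1+2G_T(\gamma)$ is admissible. If $M<N$, every $D\ge M\beta$ has $w(D)\le1+3\beta+3\ln(N/M)$. In that case every $D\ge M(1+3\beta+3\ln(N/M))+G_T(\gamma)$ is admissible. ∎

### 4.1 A Matching Lower Bound

For a set of allowed features, let $R^*$ be the minimax expected regret in the model of Section 2.1. Let $\bar\Gamma(\lambda)$ be the supremum of $\Gamma_T(\lambda)$ over that set. Define $\mathcal C^*=\inf_\gamma\mathcal C(\gamma,1/2)$, computed with $\bar\Gamma$ in place of $\Gamma_T$. Since $\mathcal C$ is increasing in the information gains, Theorem 1 gives $R^*\lesssim\sqrt{T\min\{T,\mathcal C^*\}}$.

**Theorem 2.** *Let the features range over the ellipsoid $\{x:\sum_ix_i^2/\omega_i\le1\}$, where $1=\omega_1\ge\omega_2\ge\dots>0$ is a finite or infinite sequence. Suppose that at least $2+\log_2N$ of the $\omega_i$ equal $1$. Then for all $T\ge1$ and $B\ge1$,*

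$$R^*\asymp\sqrt{T\min\{T,\mathcal C^*\}}.$$

We first build action sets in which one good action is hard to find.

**Lemma 6.** *Let $h$ be an integer with $\max\{2,\frac12\log_2N\}\le h\le N$. There are integers $q\ge1$ and $2\le n\le J$, and unit vectors $v_1,\dots,v_J\in\mathbb R^n$, such that $qn\le h$, $J^q\le N$,*

$$|v_a^\top v_b|\le\min\{1/2,\,4/\sqrt n\}\quad(a\ne b),\qquad q^2n\ln\frac{eJ}n\gtrsim h\ln\frac{eN}h.$$

**Proof.** Such vectors exist whenever $n\le J\le\bar J(n):=\max\{n,\lfloor n^{3/2}/8\rfloor\}$. For $J=n$, take an orthonormal basis. Otherwise $n>64$, and we follow DeVore (2007). Take a power of two $p\in(\sqrt n/2,\sqrt n]$ and the normalised indicator vectors of the graphs of polynomials of degree at most $2$ over $\mathbb F_p$. These $p^3$ vectors have inner products in $[0,2/p]$. Note that $\bar J(n)\le n^2$ and $\ln(e\bar J(n)/n)\gtrsim\ln(en)$.

If $N\le h^2$, take $q=1$, $n=h$ and $J=\min\{N,\bar J(h)\}$.

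Otherwise let $n\ge2$ be the least integer with $n^{2\lfloor h/n\rfloor}\le N$, so that $n\le h$. Take $q=\lfloor h/n\rfloor$ and $J=\bar J(n)$. Then $qn\ge h/2$. Also $q\ln n\gtrsim\ln N$: for $n=2$ this follows from the lower bound on $h$, and for $n>2$ from minimality. ∎

Next we place these sets at many scales. For $D\in[1,T]$ and $j\ge0$, define $M_0=\min\{N,D\}$ and

$$\varrho_j=\frac{2^{13j}D}{2B\sqrt{M_0T}},\qquad d_j=\#\{i\ge2:\omega_i\ge4\varrho_j^2\},\qquad L_j=\min\Big\{\ln(eN),\ \ln\frac{eN}{M_0}+j\Big\}.$$

Let $\Sigma(D)=\sum_jd_jL_j$.

**Lemma 7.** *Under the assumptions of Theorem 2, if $\Sigma(D)\ge D$ then $R^*\gtrsim\sqrt{TD}$.*

**Proof.** We draw an instance with $\pm1$ rewards before play, and bound the average regret of any deterministic algorithm. Let $\Delta=c_2\sqrt{D/T}$. Here $c_1$, and then $c_2\le\sqrt{c_1}$, are sufficiently small universal constants.

*Phases.* Call $j$ a phase if $d_j>0$ and $4^jd_j>4^{j'}d_{j'}$ for all $j'<j$. Every $j$ has a phase $j'\le j$ with $d_j\le4^{j'-j}d_{j'}$, and $L_j\le(1+j-j')L_{j'}$. So the phases carry at least half of $\Sigma(D)$.

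For a phase $j$, let $h_j$ be the largest power of two not exceeding

$$\min\big\{d_j,\ \max\{2^{-j}M_0,\,1+\log_2N\}\big\}.$$

Since $d_j\ge1+\log_2N$, Lemma 6 applies to $h_j$. Moreover $\ln(eN/h_j)\gtrsim L_j$, and for phases $j'<j$,

$$h_j\le h_{j'}\le4^{j-j'}h_j.\tag{7}$$

Starting at coordinate $2$, cut $\lfloor d_j/h_j\rfloor$ consecutive *blocks* of $h_j$ coordinates. Blocks from different phases are nested or disjoint. Each block of phase $j$ is used for

$$T_j=\lfloor c_1h_j\ln(eN/h_j)/\Delta^2\rfloor$$

consecutive rounds, and the phases run in increasing order. The total length is $\gtrsim c_1D/\Delta^2$, hence at least $T$ for small $c_2$. Truncate at time $T$ and discard the unused blocks.

*The instance.* In a block of phase $j$, take $q,n,J$ and the vectors $v_a$ from Lemma 6, and choose $q$ disjoint groups of $n$ coordinates. For each group $l$, independently draw

- a Haar orthogonal matrix $O_l$,
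- a uniform index $b_l\in\{1,\dots,J\}$, and
- a radius $\chi_l$, distributed as the norm of $\mathcal N(0,I_n/n)$ conditioned to be at most $1$.

Then $z_l=\chi_lO_lv_{b_l}$ has density proportional to $e^{-n\|z\|^2/2}$ on the unit ball. Let $\theta^{(j)}$ equal $\Delta z_l/(\varrho_j\sqrt q)$ on each group of phase $j$, and zero elsewhere. Put $\theta^*=\frac B2e_1+\sum_j\theta^{(j)}$.

The actions of the block are the tuples $a\in\{1,\dots,J\}^q$, repeated if necessary to make $N$ actions. Their features are

$$x_a=y_a-\frac2B\Big(y_a^\top\sum_{j'<j}\theta^{(j')}\Big)e_1,\qquad y_a=\frac{\varrho_j}{\sqrt q}(O_1v_{a_1},\dots,O_qv_{a_q}).$$

*Feasibility.* Either phase $j$ has a single block, or $h_j\ge2^{-j-1}M_0$. Since it uses at most $1+T/T_j$ blocks, in both cases it uses at most $5\cdot2^jD/M_0$. Hence $\|\theta^{(j)}\|^2\le20c_2^2B^22^{-25j}$, and $\sum_j\|\theta^{(j)}\|\le B/2$ for small $c_2$. Thus $\|\theta^*\|\le B$. The first coordinate of $x_a$ has size at most $\varrho_j\le1/2$, and $\sum_iy_{a,i}^2/\omega_i\le1/4$. So $x_a$ lies in the ellipsoid.

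The first coordinate cancels all earlier phases, leaving

$$x_a^\top\theta^*=\frac\Delta q\sum_l\chi_l\,v_{a_l}^\top v_{b_l}+y_a^\top\sum_{j'>j}\theta^{(j')}.\tag{8}$$

By (7), the block contains at most $4^{j'-j}$ blocks of a later phase $j'$. The last term of (8) therefore has size at most $\Delta\sum_{i\ge1}2^{-12i}\le2^{-11}\Delta$. In particular all means lie in $[-1/2,1/2]$. In this range, the Kullback–Leibler divergence between two rewards is at most twice the squared difference of their means.

*Information before a block.* Fix a block of phase $j$ and a group $l$. Let $W$ collect the draws of all other groups in all blocks. Let $Y$ be the history before the block, and put $I_l=I(z_l;Y\mid W)$.

Given $W$, the earlier features are fixed, and each likelihood $(1\pm x^\top\theta^*)/2$ is affine in $z_l$. Every posterior density of $z_l$ before the block is therefore $e^{-n\|z\|^2/2}$ times a log-concave function. Such a density has covariance at most $I_n/n$ (Brascamp & Lieb, 1976).

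Each round contributes to $I_l$ at most twice the expected posterior variance of its mean reward. At most one block of each earlier phase meets the present block. By (7) and Lemma 6,

$$\sum_lI_l\le\frac{2\Delta^2}{qn\varrho_j^2}\sum_{j'<j}T_{j'}\varrho_{j'}^2\lesssim c_1q\ln\frac{eJ}n.$$

So at least half of the groups have $I_l\lesssim c_1\ln(eJ/n)$. Fix such a group.

*Information within a block.* Let $T'\le T_j$ be the length of the block. Let $\mathcal B$ be the event that $a_l=b_l$ in more than $T'/\max\{2,n/2\}$ of its rounds.

Define a reference law $\mathbb Q$ as follows. The tuple $(W,\chi_l,O_l,Y)$ keeps its law, $b_l$ is uniform and independent of it, and the $l$-th summand of (8) is deleted during the block. Under $\mathbb Q$ the play is independent of $b_l$. At most $n/2$ indices can exceed the threshold, so $\mathbb Q(\mathcal B)\le n/(2J)\le1/2$.

Stop the block as soon as $\mathcal B$ occurs. We have $I(b_l;Y\mid W,\chi_l,O_l)\le I_l$. By the chain rule, the divergence between the stopped laws satisfies

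$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le I_l+\frac{2\Delta^2}{q^2}\Big(\frac{2T'}n+1+\frac{16T'}n\Big)\lesssim c_1\ln\frac{eJ}n.$$

On the other hand, the binary divergence satisfies $\mathrm{kl}(3/4,n/(2J))\gtrsim\ln(eJ/n)$. For small $c_1$, data processing therefore gives $\mathbb P(\mathcal B)<3/4$.

*Regret.* The chi-square lower tail gives $\mathbb P(\chi_l\le1/8)\le2e/64<1/8$. So with probability at least $1/8$, we have $\chi_l>1/8$ and $a_l\ne b_l$ in at least $T'/2$ rounds. In each such round, the $l$-th summand of (8) loses at least $\Delta/(16q)$ against the action $(b_1,\dots,b_q)$. No summand ever gains against that action.

Sum over at least $q/2$ groups and allow for the last term of (8). The expected regret of the block is at least $(2^{-9}-2^{-10})T'\Delta$. Summing over blocks gives $2^{-10}T\Delta$. ∎

**Proof of Theorem 2.** We show that

$$\mathcal C^*\le C_1(D+\Sigma(D))\quad\text{for all }D\in[1,T].\tag{9}$$

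For $T$ features in the ellipsoid, put $n_i=\sum_tx_{t,i}^2/\omega_i$, so that $\sum_in_i\le T$. By Hadamard's inequality, their information gain is at most $\sum_i\ln(1+n_i\omega_i/\lambda)$. For any $y>0$ we have $1+n_i\omega_i/\lambda\le(1+n_iy/\lambda)\max\{1,\omega_i/y\}$. Hence

$$\bar\Gamma(\lambda)\le\frac{Ty}\lambda+\sum_i\ln_+\frac{\omega_i}y.$$

Choose $\gamma B^2=L_0D/M_0$, $\lambda=2^k\gamma$ and $y=4\varrho_0^22^{k/2}$. Since $\omega_1=\omega_2$,

$$\bar\Gamma(2^k\gamma)\lesssim2^{-k/2}\frac D{L_0}+\sum_{j\ge\lfloor k/52\rfloor}d_j.$$

Both $\sum_{k\le\log_2N}\bar\Gamma(2^k\gamma)$ and $L_0\bar\Gamma(\gamma)$ are therefore $\lesssim D+\Sigma(D)$.

It remains to bound the second term of $\mathcal C(\gamma,1/2)$. If $N\le D$, then $\gamma B^2=D/N$ and this term is $\lesssim D$. If $N>D$, then $\gamma B^2=L_0=\ln(eN/D)$, and the term is at most

$$3ML_0+M\ln(D/M)\le3L_0(1+\bar\Gamma(\gamma))+D.$$

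In this case $4\varrho_0^2=D/(B^2T)\le1$, so $d_0\ge1$ and $L_0\le\Sigma(D)$. This proves (9).

If $\mathcal C^*\ge2C_1$, take $D=\min\{T,\mathcal C^*/(2C_1)\}$, for which (9) gives $\Sigma(D)\ge D$. Otherwise take $D=1$, for which $\Sigma(D)\ge L_0\ge1$. Lemma 7 finishes the proof. ∎

**Remark 3.** The term $N\ln(1/\delta)$ is also necessary. Take $N$ orthonormal contexts, $B\ge1$, $\delta\le1/8$ and $\pm1$ rewards. Give action $1$ mean $\Delta=c\min\{1,\sqrt{N\ln(1/\delta)/T}\}$, and the others mean $0$. If action $1$ is played fewer than $T/2$ times with probability at least $1/2$, the regret is at least $T\Delta/2$ with that probability. Otherwise raise to $2\Delta$ the mean of the other action with the fewest expected plays. The divergence is at most $16c^2\ln(1/\delta)$, so for small $c$ action $1$ is still played at least $T/2$ times with probability at least $\frac14\delta^{32c^2}\ge\delta$. On this event the regret is again at least $T\Delta/2$.

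### 4.2 Relationship with Earlier Bounds

For the linear kernel, the iterated logarithms of Li et al. (2019) disappear.

**Corollary 1.** *For the unit ball of $\mathbb R^d$, with $B=1$, $N\le2^{d-2}$ and $T\ge d^3$,*

$$R^*\asymp\sqrt{dT\ln T\ln N}.$$

**Proof.** For the upper bound, take $\gamma=1$ and use $\bar\Gamma(1)\le d\ln(1+T)$.

For the lower bound, Theorem 2 gives $R^*\gtrsim\sqrt T$, so we may assume $T$ is large. If $1\le D\le d\ln T\ln N$, then $4\varrho_0^2\le T^{-1/3}\ln^2T$. Hence $d_j=d-1$ for all $j\le c\ln T$. On the upper half of this range $L_j\gtrsim\ln N$, because $M_0\le T$. So $\Sigma(D)\gtrsim d\ln T\ln N$, and Lemma 7 applies with $D$ of this order. ∎

For Matérn kernels, the exponent itself improves.

**Corollary 2.** *For the Matérn-$\nu$ kernel on $[0,1]^d$, with $B=1$ and $2\le N\le T^{d/(2\nu+d)}$,*

$$R^*\asymp\sqrt T\,(NT)^{d/(4\nu+4d)},$$

*with constants depending only on the kernel and $d$.*

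**Proof.** Put $D=(NT)^{d/(2\nu+2d)}$, so that $N\le D\le T$.

By the interpolation bound of Wu and Schaback (1993), for each $n$ there is an $n$-dimensional subspace within squared distance $O(n^{-2\nu/d})$ of every $\phi(x)$. The eigenvalues of $K_T$ beyond the $n$-th thus sum to $O(Tn^{-2\nu/d})$, so the $i$-th is $O(Ti^{-1-2\nu/d})$. This gives $\bar\Gamma(\lambda)\lesssim(T/\lambda)^{d/(2\nu+d)}$. With $\gamma=D/N$, the sum in Theorem 1 is geometric and $\mathcal C(\gamma,1/2)\lesssim D$.

For the lower bound we use bump functions, as do Scarlett, Bogunovic and Cevher (2017). Take $\lfloor D/N\rfloor$ groups of $N$ disjoint cubes, each of volume $\asymp1/D$. In one uniformly chosen cube of each group, place a smooth bump of height $\Delta=c\sqrt{D/T}$.

The RKHS is the Sobolev space of order $\nu+d/2$, up to equivalence of norms. The sum of the bumps has squared norm $\lesssim\Delta^2(D/N)D^{2\nu/d}=c^2$. This follows from disjointness of the supports at integer orders, and from interpolation at other orders.

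Offer the centres of each group for $\asymp NT/D=c^2N/\Delta^2$ rounds. Over so few rounds, an $N$-armed bandit with one uniformly hidden advantage $\Delta$ has average regret $\gtrsim\Delta$ per round (Auer et al., 2002). The groups are independent, so $R^*\gtrsim T\Delta$. ∎

For example, when $d=1$ and $\nu=1/2$, the minimax regret is $N^{1/6}T^{2/3}$ for $N\le\sqrt T$. The bounds in Table 1 give $T^{3/4}$ for SupKernelUCB, up to logarithms, and $N^{1/2}T^{2/3}$ for SquareCB. At $N=T^{1/6}$ both equal $T^{3/4}$, whereas MKE attains $T^{25/36}$.

## 5 Conclusion

MKE bounds the regret of kernelised contextual bandits by information gains at about $\log_2N$ regularisers, plus one term for the norm and the confidence level. The bound holds for every kernel. It is minimax optimal up to constants for the ellipsoids of Theorem 2, and for the linear and Matérn kernels in the stated ranges. We do not claim optimality for every feature set, and the algorithm needs to know $T$ and $B$.
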